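\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cD}{\mathcal{D}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}\newcommand{\dd}{\,\mathrm{d}}

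\title{Optimal dividends until simultaneous ruin of two branches:\\ short proofs by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two branches of an insurer share compound Poisson claims in fixed proportions and pay dividends until both are negative at the same time. Strietzel and Heinrich proved that the optimal value function is the smallest viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation among increasing, locally Lipschitz functions of linear growth. We give a short, self-contained proof. A discrete-time supermartingale shows that every non-decreasing supersolution dominates the value function, with no growth bound, and the subsolution property follows from this minimality. No change-of-variables formula for controlled processes is needed, and the dynamic programming principle enters only through one elementary inequality. We also shorten their reduction to a one-dimensional problem, which applies when one branch bears at most half of each claim and has, relative to its share, at least as much capital and premium income as the other.
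\end{abstract}

\section{Introduction}

How an insurer should distribute its surplus before ruin is a question that goes back to De Finetti \cite{DF}. For a single Cram\'er--Lundberg process, Gerber \cite{Ge} established the optimality of band strategies. The value function need not be differentiable, and Azcue and Muler \cite{AM05,AM14} characterized it as the smallest viscosity solution of an HJB equation.

We work with two branches. Let $N$ be a Poisson process of rate $\lambda$, and let $U,U_1,U_2,\dots$ be non-negative i.i.d.\ claim sizes, independent of $N$, with an arbitrary distribution function $F$. The \emph{degenerate bivariate risk model} of \cite{APP} is
\[
\bX(t)=\bx+\bc t-\bb\sum_{n=1}^{N(t)}U_n,\qquad t\ge0,
\]
with premium rates $c_1,c_2>0$ and claim shares $b_1,b_2>0$, $b_1+b_2=1$. Dividends until the ruin of at least one branch were studied in \cite{CP,AMP}. Strietzel and Heinrich \cite{SH} let the company operate until both branches are negative. They obtained the viscosity characterization of the optimal value function $V$ in this setting. They also showed that, if $c_1/b_1\ge c_2/b_2$, $x_1/b_1\ge x_2/b_2$ and $b_1\le b_2$, nothing is lost when branch two pays as much as it can.

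In this paper we reprove both results (Theorems \ref{thm:HJB} and \ref{thm:bang}). The proof of the first in \cite{SH}, like that in \cite{AMP}, follows \cite{AM14}. It establishes the dynamic programming principle and derives the subsolution property from it, using a specially built test function, exit times and a change-of-variables formula for singular controls. Minimality is then a separate argument, for which \cite{SH} refers to \cite{AM14}. We prove minimality first. Since the functions involved are monotone, it suffices to observe a strategy at discrete times and to ignore dividends paid just before a claim. The subsolution property then needs no probability: if it failed, $V$ could be lowered on a small ball and remain a supersolution. For the second result we keep the competing strategy of \cite{SH}, and replace their auxiliary lemma and case analysis by one inequality between running maxima.

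Several ingredients are borrowed. Lowering a supersolution locally is the key step of Perron's method, brought to viscosity solutions by Ishii \cite{Is}. Bayraktar and S\^irbu \cite{BS} used a stochastic version of it to avoid dynamic programming, and \cite{Ch,BCS} treat impulse control through smallest superharmonic functions. Time steps that are cut short by a claim occur in the numerical scheme of Azcue and Muler \cite{AM18}. The estimates of Lemma \ref{lem:V} are variants of those in \cite{AM14,SH}. What we add is the direct verification argument, which makes Perron's step available here, and the shorter comparison of strategies.

Section \ref{sec:pre} sets up the control problem. Section \ref{sec:V} contains the viscosity characterization. Section \ref{sec:bang}, which is independent of it, deals with bang strategies.

\section{Preliminaries}\label{sec:pre}

Bold letters denote vectors in $\R^2$, ordered componentwise. We write $\be_1,\be_2$ for the unit vectors, $|\by|=|y_1|+|y_2|$, and $\|\by\|$ for the Euclidean norm. The solvency set is the closed set $\cS=\R^2\setminus(-\infty,0)^2$, with interior $\cS^\circ$. \emph{Every function on $\cS$ is extended by zero to $\R^2$.} If it is non-negative and non-decreasing on $\cS$, the extension is non-decreasing on $\R^2$.

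Let $q>0$ be the discount rate, $\kappa=q+\lambda$, and $\tau_1$ the first claim time. Deleting claims of size zero changes neither $\bX$ nor the HJB equation, so we assume $U>0$. (If no claims remain, read $\lambda=0$ and $\tau_1=\infty$.) The filtration $(\mathcal F_t)$ is generated by the claims.

\begin{definition}[Admissible strategy]
Let $\bx\in\cS$, and let $\bL$ be a non-decreasing, left-continuous, adapted process with $\bL(0)=\mathbf 0$. Set
\[
\bX^{\bL}=\bX-\bL,\qquad \tau^{\bL}=\inf\{t>0:\bX^{\bL}(t)\notin\cS\}.
\]
We call $\bL$ \emph{admissible}, and write $\bL\in\Pi_{\bx}$, if for $i=1,2$ the measure $\mathrm{d}L_i$ is carried by $\{t<\tau^{\bL}:L_i(t+)\le X_i(t)\}$.
\end{definition}

This is the rule of \cite{SH}: payments stop at ruin, a negative branch pays nothing, and no payment makes a branch negative. The value of $\bL$ and the optimal value function are
\begin{equation}\label{eq:value}
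V^{\bL}=\E\int_{[0,\infty)}e^{-qt}\dd|\bL|(t)=q\int_0^\infty e^{-qt}\,\E|\bL(t)|\dd t,
\qquad V(\bx)=\sup_{\bL\in\Pi_{\bx}}V^{\bL}.
\end{equation}
We regard strategies as functionals of the claims. Then $\Pi_{\bx}\subset\Pi_{\by}$ for $\bx\le\by$, so $V$ is non-decreasing.

If branch $i$ pays during $[s,t)$, then $L_i(t)$ is the supremum of $L_i(r+)$ over the times $r\in[s,t)$ at which payment is allowed. Hence $L_i(t)\le\sup_{s\le r<t}X_i(r)$. This has two consequences. First,
\begin{equation}\label{eq:max}
L_i(t)\le L_i^*(t):=\sup_{0\le r<t}X_i(r)^+\le(x_i+c_it)^+,\qquad\text{where }L_i^*(0):=0.
\end{equation}
Second, since $X_i$ increases between claims:
\begin{itemize}
\item[(N)] If no claim occurs in $(s,t]$, then a branch that is non-negative at time $s$, or pays during $[s,t)$, is non-negative at time $t$.
\end{itemize}
In particular, a finite ruin time is a claim time, and $\bX^{\bL}(\tau^{\bL})\notin\cS$.

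\section{The optimal value function}\label{sec:V}

Put $\cI f(\bx)=\E f(\bx-\bb U)$. The effect of waiting for time $t$, or until the first claim if that is earlier, is described by
\[
P_tf(\bx):=\E_{\bx}\big[e^{-q(t\wedge\tau_1)}f(\bX(t\wedge\tau_1))\big]
=e^{-\kappa t}f(\bx+\bc t)+\lambda\int_0^te^{-\kappa s}\,\cI f(\bx+\bc s)\dd s .
\]

\begin{lemma}\label{lem:V}
The function $V$ is locally Lipschitz on $\cS$. For $\bx\in\cS$ and $h,t>0$,
\begin{enumerate}[label=(\alph*)]
\item $0\le V(\bx)\le x_1^++x_2^++(c_1+c_2)/q$;
\item $V(\bx+h\be_i)\ge V(\bx)+h\,e^{-\kappa x_i^-/c_i}$;
\item $V(\bx)\ge P_tV(\bx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:value} and \eqref{eq:max}.

For (b), let $\bL\in\Pi_{\bx}$ and $t_0=x_i^-/c_i$. Start from $\bx+h\be_i$, follow $\bL$, and on $\{\tau_1>t_0\}$ pay an extra $h$ from branch $i$ at time $t_0$. The extra payment is allowed because $L_i(t_0+)\le x_i^+$ by \eqref{eq:max}, while the uncontrolled surplus at $t_0$ is $x_i^++h$. The other payments remain allowed because the controlled surplus is never lower than before. The gain is $he^{-\kappa t_0}$.

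Waiting until time $t$ and, if no claim has occurred, using a strategy from $\Pi_{\bx+\bc t}$ gives $V(\bx)\ge e^{-\kappa t}V(\bx+\bc t)$. For $\bx,\by\in\cS$ and $t=\max_i|x_i-y_i|/c_i$ we get $V(\by)\le V(\bx+\bc t)\le e^{\kappa t}V(\bx)$. With (a), this is the Lipschitz property.

For (c), fix a $1/n$-optimal strategy at each of the countably many points of $\cS\cap n^{-1}\mathbb Z^2$. Wait until $\sigma=t\wedge\tau_1$. If $\bX(\sigma)\in\cS$, continue with the strategy of the point $\lfloor n\bX(\sigma)\rfloor/n$, which lies in $\cS$ and below $\bX(\sigma)$. By the strong Markov property,
$V(\bx)\ge\E_{\bx}[e^{-q\sigma}V(\lfloor n\bX(\sigma)\rfloor/n)]-1/n$. Let $n\to\infty$ and use the continuity of $V$ on $\cS$.
\end{proof}

With $\cL f=\bc\cdot\nabla f-\kappa f+\lambda\,\cI f$, the HJB equation is
\begin{equation}\label{eq:HJB}
\cH f(\bx):=\max\Big\{\cL f(\bx),\ \max_{i:\,x_i\ge0}\big(1-f_{x_i}(\bx)\big)\Big\}=0,\qquad \bx\in\cS^\circ .
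\end{equation}
A \emph{test function} is continuous on $\cS$ and $C^1$ on $\cS^\circ$. It \emph{touches $u$ from below} at $\bx\in\cS^\circ$ if it is at most $u$ on $\cS$ and equals $u$ at $\bx$; touching from above is defined likewise. Let $u$ be continuous on $\cS$ and locally Lipschitz on $\cS^\circ$. It is a \emph{viscosity supersolution} if $\cH\varphi(\bx)\le0$ whenever $\varphi$ touches $u$ from below at $\bx$. It is a \emph{viscosity subsolution} if $\cH\psi(\bx)\ge0$ whenever $\psi$ touches $u$ from above at $\bx$. A \emph{viscosity solution} is both. Remark \ref{rem:conv} compares these conventions with those of \cite{SH}.

\begin{theorem}\label{thm:HJB}
The function $V$ is a viscosity solution of \eqref{eq:HJB}, and $V\le u$ on $\cS$ for every non-decreasing viscosity supersolution $u$. In particular, $V$ is the smallest viscosity solution $u$ such that
\begin{enumerate}[label=(G\arabic*)]
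\item $u(\bx)\le C+x_1^++x_2^+$ on $\cS$ for some $C>0$, and
\item $u$ is strictly increasing in each variable on $\cS$.
\end{enumerate}
\end{theorem}

We first turn the supersolution property into inequalities without derivatives, and then test these against an arbitrary strategy.

\begin{lemma}\label{lem:int}
A non-decreasing viscosity supersolution $u$ is non-negative, and for $\bx\in\cS$ and $h,t>0$,
\begin{equation}\label{eq:int}
u(\bx+h\be_i)\ge u(\bx)+h\quad\text{if }x_i\ge0,\qquad\qquad u(\bx)\ge P_tu(\bx).
\end{equation}
\end{lemma}

\begin{proof}
By Rademacher's theorem, $u$ is differentiable at almost every $\bx\in\cS^\circ$. At such a point there is a $C^1$ function $\varphi_0$ with $\varphi_0(\bx)=u(\bx)$ and $\varphi_0\le u$ near $\bx$; this holds for any continuous function at a point of differentiability \cite[Section 10.1.2]{Ev}. Given $\varepsilon>0$, a partition of unity provides a smooth $g$ with $u-\varepsilon\le g\le u$ on $\cS$. Let $\chi$ be a smooth cutoff, equal to $1$ near $\bx$ and supported where $u-\varepsilon\le\varphi_0\le u$. Then $\varphi=\chi\varphi_0+(1-\chi)g$ touches $u$ from below at $\bx$, with $\nabla\varphi(\bx)=\nabla u(\bx)$ and $\cI\varphi(\bx)\ge\cI u(\bx)-\varepsilon$. Letting $\varepsilon\downarrow0$ gives
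\begin{equation}\label{eq:ae}
\cH u\le0\quad\text{almost everywhere in }\cS^\circ .
\end{equation}

For $R>0$, let $a$ be the infimum of $u$ on $\Sigma=\{\by\in\cS:|y_1/b_1-y_2/b_2|<R\}$. It is finite, because each point of $\Sigma$ lies above $(0,-b_2R)$ or $(-b_1R,0)$. A claim moves a point of $\Sigma$ within $\Sigma$ or out of $\cS$. Since $\bc\cdot\nabla u\ge0$, \eqref{eq:ae} yields $\kappa u\ge\lambda\,\cI u\ge\lambda\min(a,0)$ almost everywhere on $\Sigma$. By continuity $\kappa a\ge\lambda\min(a,0)$, and so $a\ge0$, as $\kappa>\lambda$. Thus $u\ge0$, and $P_tu$ is non-decreasing.

By Fubini's theorem, for almost every $\by\in\cS^\circ$ inequality \eqref{eq:ae} holds at almost every point of the rays from $\by$ in the directions $\be_1$, $\be_2$ and $\bc$. Integrating $u_{x_i}\ge1$ (if $y_i\ge0$) and
\[
\frac{\mathrm d}{\mathrm ds}\big[e^{-\kappa s}u(\by+\bc s)\big]\le-\lambda e^{-\kappa s}\,\cI u(\by+\bc s)
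\]
proves \eqref{eq:int} at $\by$. For general $\bx\in\cS$, let such points $\by\ge\bx$ tend to $\bx$, and use the continuity of $u$ and $P_tu(\by)\ge P_tu(\bx)$.
\end{proof}

\begin{proposition}[Verification]\label{prop:ver}
Every non-decreasing viscosity supersolution $u$ satisfies $u\ge V$ on $\cS$.
\end{proposition}

\begin{proof}
Fix $\bx\in\cS$, $\bL\in\Pi_{\bx}$ and $\delta>0$, and write $\tau=\tau^{\bL}$. Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the earlier of $\sigma_n+\delta$ and the first claim time after $\sigma_n$. Then $\sigma_n\uparrow\infty$. Put
\[
\bZ_n=\bX^{\bL}(\sigma_n),\qquad \bD_n=\bL(\sigma_{n+1})-\bL(\sigma_n),\qquad A_n=\{\text{no claim in }(\sigma_n,\sigma_{n+1}]\}.
\]
The point $\bZ_{n+1}+\bD_n=\bZ_n+\bX(\sigma_{n+1})-\bX(\sigma_n)$ is where the surplus would be had nothing been paid in this step. So on $\{\sigma_n<\tau\}$, the strong Markov property of $\bX$ and \eqref{eq:int} give
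\[
u(\bZ_n)\ge P_\delta u(\bZ_n)=\E\big[e^{-q(\sigma_{n+1}-\sigma_n)}u(\bZ_{n+1}+\bD_n)\,\big|\,\mathcal F_{\sigma_n}\big].
\]
On the same event,
\[
u(\bZ_{n+1}+\bD_n)\ge u(\bZ_{n+1})+|\bD_n|\,\ind_{A_n}.
\]
Off $A_n$ this is just monotonicity. On $A_n$, property (N) shows that $\bZ_{n+1}\in\cS$ and that each branch that paid is non-negative at $\sigma_{n+1}$, so the first inequality in \eqref{eq:int} applies to each such branch in turn.

Let $a_n=\E[e^{-q\sigma_n}u(\bZ_n)\ind_{\{\sigma_n<\tau\}}]$, so that $a_0=u(\bx)$ and $a_n\ge0$. As $\bD_n=\mathbf 0$ on $\{\sigma_n\ge\tau\}$, the last two displays give $a_n\ge a_{n+1}+\E[e^{-q\sigma_{n+1}}|\bD_n|\ind_{A_n}]$. Summing,
\[
u(\bx)\ge\E\sum_{n\ge0}e^{-q\sigma_{n+1}}|\bD_n|\,\ind_{A_n}
\ge\E\int_{[0,\infty)}e^{-q(t+\delta)}\,\ind_{\{N(t+\delta)=N(t)\}}\dd|\bL|(t),
\]
because $t\in[\sigma_n,\sigma_{n+1})$ implies $\sigma_{n+1}\in(t,t+\delta]$. As $\delta\downarrow0$, the integrand increases to $e^{-qt}$ for every $t$, since $N$ is right-continuous. Hence $u(\bx)\ge V^{\bL}$.
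\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HJB}]
By Lemma \ref{lem:V}, $V$ satisfies (G1) and (G2). In view of Proposition \ref{prop:ver}, it remains to show that $V$ is a viscosity solution.

\emph{Supersolution.} Let $\varphi$ touch $V$ from below at $\bx$. If $x_i\ge0$, Lemma \ref{lem:V}(b) gives, for small $h>0$,
\[
\varphi(\bx)-\varphi(\bx-h\be_i)\ge V(\bx)-V(\bx-h\be_i)\ge h\,e^{-\kappa h/c_i},
\]
so $\varphi_{x_i}(\bx)\ge1$. Lemma \ref{lem:V}(c) and $\cI V(\bx+\bc s)\ge\cI V(\bx)\ge\cI\varphi(\bx)$ give
\[
\varphi(\bx)\ge e^{-\kappa t}\varphi(\bx+\bc t)+\lambda\,\cI\varphi(\bx)\int_0^te^{-\kappa s}\dd s .
\]
Differentiating at $t=0$ yields $\cL\varphi(\bx)\le0$.

\emph{Subsolution.} Suppose that $\psi$ touches $V$ from above at $\bx$ and $\cH\psi(\bx)<0$. Then $\cI V(\bx)\le\cI\psi(\bx)$, and Lemma \ref{lem:V}(b) shows that $\psi_{x_i}(\bx)>0$ for both $i$. The extension of $V$ by zero is upper semicontinuous, and so is $\cI V$ by Fatou's lemma. We can therefore choose a closed ball $B\subset\cS^\circ$ around $\bx$ of small radius $r$, and then a small $\varepsilon\in(0,r^2)$, such that $\zeta(\by)=\psi(\by)+\|\by-\bx\|^2-\varepsilon$ satisfies, for all $\by\in B$ and $i=1,2$,
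\begin{equation}\label{eq:bump}
\zeta_{x_i}(\by)>\ind_{\{y_i\ge0\}},\qquad \bc\cdot\nabla\zeta(\by)-\kappa\zeta(\by)+\lambda\,\cI V(\by)<0 .
\end{equation}
Let $w=\min(V,\zeta)$ on $B$ and $w=V$ elsewhere. Since $\zeta>V$ near $\partial B$, the function $w$ is locally Lipschitz and non-decreasing.

Let $\varphi$ touch $w$ from below at $\by$. If $w(\by)=V(\by)$, then $\varphi$ also touches $V$ from below, so $\cH\varphi(\by)\le0$. Otherwise $w=\zeta$ near $\by$, so $\varphi$ and $\zeta$ have the same value and gradient at $\by$. As $\cI\varphi\le\cI V$, \eqref{eq:bump} again gives $\cH\varphi(\by)\le0$. Thus $w$ is a non-decreasing supersolution with $w(\bx)=V(\bx)-\varepsilon$, contradicting Proposition \ref{prop:ver}.
\end{proof}

\begin{remark}\label{rem:conv}
In \cite{SH} the gradient terms are written $\ind_{\{x_i\ge0\}}(1-f_{x_i})$, so a negative branch contributes $0$ to the maximum instead of being left out. The supersolutions are the same, and our subsolution inequality implies theirs.

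Continuity up to $\partial\cS$ only fixes the boundary values, and it costs no generality. Let $u:\cS\to\R$ be non-decreasing and a locally Lipschitz supersolution on $\cS^\circ$, with arbitrary boundary values. Replace these by the limits from above. Boundary values affect the operator $\cI$ at $\bx$ only if $F$ has an atom at $\max_i x_i/b_i$, and such $\bx$ form a null set. So \eqref{eq:ae} follows as before, with $g$ smooth on $\cS^\circ$. The rest of the argument uses only continuity from above, and gives $u\ge V$ on $\cS^\circ$.
\end{remark}

\section{Bang strategies}\label{sec:bang}

Number the branches so that $c_1/b_1\ge c_2/b_2$, put $\beta=b_1/b_2$, and let
\[
\cD_1=\{\bx\in\cS:x_1\ge\beta x_2\},\qquad \cD_2=\{\bx\in\cS:x_1\le\beta x_2\}.
\]
Note that $x_j\ge0$ on $\cD_j$. The process $L_i^*$ from \eqref{eq:max} pays $x_i^+$ at time zero and afterwards pays at rate $c_i$ whenever $X_i=L_i^*$. All its payments are allowed, and $X_i(t)-L_i^*(t)\le0$ for $t>0$. An admissible strategy is a \emph{bang strategy of type $j$} if the other branch $k=3-j$ follows $L_k^*$ until ruin. As in \cite{SH}, optimality of this class means that its members match or beat every competitor; the existence of a maximizer is not at issue.

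\begin{theorem}\label{thm:bang}
Let $\bL\in\Pi_{\bx}$, and assume that either
\begin{enumerate}[label=(\roman*)]
\item $j\in\{1,2\}$ and $\bX^{\bL}$ stays in $\cD_j$ until ruin, or
\item $j=1$, $\bx\in\cD_1$ and $b_1\le b_2$.
\end{enumerate}
Then there is a bang strategy $\bL'\in\Pi_{\bx}$ of type $j$ that has the same ruin time, keeps the surplus in $\cD_j$ until ruin, and satisfies $|\bL'(t)|\ge|\bL(t)|$ for all $t$. In particular $V^{\bL'}\ge V^{\bL}$.
\end{theorem}

\begin{proof}
Write $\tau=\tau^{\bL}$ and $k=3-j$. Suppose that $K$ is non-decreasing, left-continuous and adapted, that $K(0)=0$, and that
\begin{equation}\label{eq:K}
X_j-K\ge0\ \text{ on }[0,\tau),\qquad X_j(\tau)-K(\tau)<0\ \text{ if }\tau<\infty .
\end{equation}
Let $\bL'$ pay $K$ from branch $j$ and $L_k^*$ from branch $k$, both stopped at $\tau$. Since $L_k^*\ge L_k$, branch $k$ is negative at $\tau$ as well. So $\bL'$ has ruin time $\tau$, and it is admissible by taking right limits in \eqref{eq:K}. The surplus stays in $\cD_j$ because branch $j$ is non-negative and branch $k$ is non-positive on $(0,\tau)$. It remains to find such a $K$ with $L_j-K\le L_k^*-L_k$.

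In case (i), take $K=L_j$. In case (ii), the gap
\[
d(t):=X_1(t)-\beta X_2(t)=x_1-\beta x_2+(c_1-\beta c_2)t
\]
is non-negative and non-decreasing. Take $K=\min(L_1,\,d+\beta L_2)$. Then $X_1-K=\max(X_1^{\bL},\beta X_2^{\bL})$, which gives \eqref{eq:K}. Passing to running maxima in $X_1=d+\beta X_2$ gives $L_1\le L_1^*\le d+\beta L_2^*$. Therefore, as $\beta\le1$,
\[
L_1-K=(L_1-d-\beta L_2)^+\le\beta\,(L_2^*-L_2)\le L_2^*-L_2 .\qedhere
\]
\end{proof}

\begin{corollary}
Let $b_1\le b_2$.
\begin{enumerate}[label=(\alph*)]
\item For $\bx\in\cD_1$,
\[
V(\bx)=x_2^++\sup_K\,\E_{\bx}\Big[\int_{[0,\tau^K)}e^{-qt}\dd K(t)+c_2\int_0^{\tau^K}e^{-qt}\,\ind_{\{X_2(t)=L_2^*(t)\}}\dd t\Big],
\]
where $K$ ranges over the admissible strategies for $X_1$ alone and $\tau^K=\inf\{t>0:X_1(t)<K(t)\}$.
\item Let $\bx\in\cD_2$ and $\bL\in\Pi_{\bx}$. Either a bang strategy of type $2$ is at least as good as $\bL$, or $\bX^{\bL}$ leaves $\cD_2$ before ruin with positive probability. In the latter case, one loses nothing by continuing from the exit time with a suitable bang strategy of type $1$.
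\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the inequality ``$\le$'' is Theorem \ref{thm:bang}(ii) together with \eqref{eq:K}. For ``$\ge$'', note that $(K,L_2^*)$ stopped at $\tau^K$ belongs to $\Pi_{\bx}$.

In (b), if $\bX^{\bL}$ almost surely stays in $\cD_2$ until ruin, apply Theorem \ref{thm:bang}(i). Otherwise let $\theta$ be the first time at which $X_1^{\bL}-\beta X_2^{\bL}$ becomes positive, in the sense of an infimum. This difference is left-continuous, so $\bX^{\bL}(\theta+)\in\cD_1$ on $\{\theta<\tau^{\bL}\}$. The construction in Theorem \ref{thm:bang}(ii) is pathwise and does not look into the future, so it applies to the process restarted from $\bX^{\bL}(\theta+)$.
\end{proof}

The optimal behaviour for $b_1>b_2$, and before the exit from $\cD_2$, was left open in \cite{SH} and is not settled here.

\end{document}
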